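# Exact Basis Updates Require $n^{3/2}$ Algebraic Operations: Unconditional Lower Bounds for Factorization Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization solvers update a matrix factorization to avoid recomputing it, and it is natural to ask how cheap an update can be. For the replacement of one column of an $n\times n$ basis, the bounds that match known algorithms have rested on conjectures. This paper proves unconditionally that every algebraic algorithm over the reals needs $\Omega(n^{3/2})$ operations per request to replace columns and test whether an entering column keeps the basis nonsingular. The bound allows any representation, unlimited preprocessing, randomization, and amortization. It counts only memory accesses, and in that measure it is tight. It also holds in the cell-probe model with polynomial memory, over fields of at least $n^n$ elements and with cells proportional in length to one element. Two further algebraic bounds concern changes of single entries. The determinant of a positive definite matrix of half-bandwidth $w$ and order $n\ge w^4$ costs $\Omega(w^2)$ per change, so sparse Cholesky updating is optimal up to a factor $\log n$. The pivots of an integer-preserving LU factorization cost $\Omega(n^{7/6})$ per request when queried one at a time, and $\Omega(n^{4/3})$ when queried together.

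## 1. Introduction

Many optimization algorithms solve long sequences of closely related systems of linear equations. The simplex algorithm replaces a column of its basis, and quasi-Newton methods add matrices of rank one. Solvers follow these changes by updating an LU or Cholesky factorization. Escobedo and Moreno-Centeno (2017) and Escobedo (2022) showed that column replacements and rank-one updates can be performed on the roundoff-error-free (REF) factorization in $O(n^2)$ integer-preserving operations. The latter work compares the two kinds of update and proposes band matrices as a next target.

These results leave open how far any update method could go. Counting the entries that change does not answer the question, because an algorithm need not store its factors explicitly. In fact, van den Brand et al. (2019) maintain the determinant under column replacements in $O(n^{1.529})$ operations. Their exponent would be $3/2$ if matrix multiplication took quadratic time. They derived a matching lower bound from one of their *hinted matrix-vector conjectures*. Those conjectures have since been refuted for small hints (Alman and Vassilevska Williams 2026). That range differs from the one used for column replacement, but the refutation makes unconditional bounds more pressing.

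This paper proves such bounds. The idea is that a short run of updates has no time to read most of the existing matrix. The numbers it writes therefore cannot be adapted to the unread part, and a later request involving that part must read nearly as many numbers as the updates brought in. There are four main contributions:

1. A lower bound of $\Omega(n^{3/2})$ for column replacement in the algebraic model, tight for memory accesses (Theorem 1).
2. The same bound for algorithms with arbitrary word operations and polynomial memory, over large finite fields (Theorem 2).
3. A nearly tight algebraic bound of $\Omega(w^2)$ for band matrices of order $n\ge w^4$ (Theorem 3).
4. Superlinear algebraic bounds for the REF pivots under single-entry changes (Theorem 4).

Section 2 reviews earlier work and defines the model. Section 3 derives two general lemmas. Sections 4 and 5 apply them to column replacements and entry changes. Section 6 discusses limitations.

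## 2. Background

### 2.1. Update Algorithms and Known Lower Bounds

Dense rank-one updates take $O(n^2)$ operations (Bennett 1965, Escobedo 2022). This is optimal for a simple reason: as a function of $\mathbf v$ and $\mathbf w$, the number $\det(A+\mathbf v\mathbf w^T)$ determines all $n^2$ entries of $A^{-1}$. Bounds of this kind appear in Frandsen and Sankowski (2011) and, over large finite fields, in Clifford et al. (2015). A column replacement exposes only one row of $A^{-1}$, so the same argument gives only $\Omega(n)$.

Frandsen et al. (2001) proved $\Omega(n)$ bounds per entry change for the determinant and inverse, and Frandsen and Frandsen (2009) did so for the rank. Reduction from matrix inversion gives the exponent $\omega-1$ for column replacement with row queries, where $\omega$ is the matrix multiplication exponent. This is below $1.38$ and is not known to exceed $1$. To our knowledge, no unconditional bound $n^{1+\Omega(1)}$ was known for the problems of Theorems 1, 2, and 4. For recent upper bounds, see van den Brand et al. (2026).

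The proofs borrow several ideas. The division into stored data, fresh data, and a late index is the multiphase problem of Pătraşcu (2010). Brody and Larsen (2015) and Ko and Weinstein (2020) proved polynomial bounds for versions of it under restricted adaptivity, and Ko (2026) applies it to entry updates over small fields. Measuring transferred information by derivatives goes back to Abelson (1980). Section 4.3 uses the communication simulation of Miltersen et al. (1998), and Section 5.2 adapts a sampling argument of Babai et al. (2003).

### 2.2. The Algebraic Model

An algorithm preprocesses an initial matrix at no cost and then serves requests one at a time. Its memory consists of registers holding real numbers, initially zero. During a request it also has a scratch space, which starts with the numbers in the request and is erased afterward.

**Assumption 1.** Each step is one of the following:

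- a *probe*, which copies a number from a register to the scratch space or back;
- the evaluation, on scratch values, of a semialgebraic function defined over $\mathbb Q$, such as $+,-,\times,\div$, a square root, or a rational constant;
- a sign test of a scratch value, or a coin toss.

The choice of step, including the register probed, may depend arbitrarily on all earlier request types, indices, signs, and coin tosses. Preprocessing and each request terminate with probability one.

Only probes are charged. An ordinary algebraic algorithm makes $O(1)$ probes per operation, so a lower bound on probes is also one on operations. The model covers explicit and product-form inverses, triangular and orthogonal factorizations, all pivoting rules, and fast matrix multiplication.

**Assumption 2.** For every initial matrix and valid sequence of requests, each answer is correct with probability at least $2/3$.

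The algorithm has *amortized cost* $T>0$ if every valid sequence of $\ell$ requests takes at most $T\ell+T_0$ probes in expectation. Here $T_0$ may be any function of $n$.

We use two consequences of the Tarski–Seidenberg theorem (Bochnak et al. 1998). First, if a subset of $\mathbb R$ is semialgebraic over a subfield $K$, then its boundary points are algebraic over $K$. Second, every computed number is algebraic over the field generated by the numbers from which it was computed. We write $\operatorname{trdeg}_K S$ for the transcendence degree of $K(S)$ over $K$, and $\overline K$ for the algebraic closure of $K$ in $\mathbb C$. Throughout, $n$ is sufficiently large.

## 3. Theoretical Insights

The hard instances share a format, called a *scenario*. The initial matrix is built from a tuple $P$, possibly empty, and a *dictionary* $Z=(Z_1,\dots,Z_N)$ of $N$ groups with $g$ numbers each. Requests come in finitely many rounds of $M$ requests.

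A round first *loads* a fresh tuple $V$ and then performs $h$ *tests*. A test is a short list of requests with its own fresh tuple $\mathbf u$ and an independent, uniformly random index $i\in[N]=\{1,\dots,N\}$. The numbers in loading requests are integer polynomials in $V$, and those in a test are integer polynomials in $\mathbf u,V,Z_i$. The initial entries are integer polynomials in $P,Z$.

The entries of $P$, $Z$, and all fresh tuples are fixed real numbers that are algebraically independent over $\mathbb Q$.

Fix an execution and a test. A register value is *old* if it was present when the round began. It is *new* if it was written in this round before the test. Define the following objects.

- $K$ is the field generated by the fresh tuples of earlier rounds and earlier tests.
- $\mathcal R$ consists of the old values read in this round before the test, and the entries of the groups selected by its earlier tests.
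- $F=K(P,\mathcal R)$ and $E=\overline{F(V)}$.
- $\mathcal C$ and $\mathcal D$ are the sets of old and new values, respectively, that the test reads.
- The *deficit* of the test is $\delta=g-\operatorname{trdeg}_F Z_i$.

Induction over the steps of the algorithm gives
$$\mathcal R\cup\mathcal C\subset\overline{K(P,Z)},\qquad \mathcal D\subset E.\tag{1}$$
The entries of $V$ and $\mathbf u$ are algebraically independent over $\overline{K(P,Z)}$. Consequently,
$$\text{some } g-\delta \text{ entries of } Z_i, \text{ together with } \mathbf u, \text{ are algebraically independent over } E.\tag{2}$$

The first lemma shows how (2) forces a test to read many new values. The partial derivatives $\partial_\alpha$ with respect to the entries of $V$ extend uniquely to derivations of $\overline{K(P,Z,V,\mathbf u)}$.

**Lemma 1.** *If $f$ is algebraic over $K(P,Z,\mathbf u,\mathcal S)$ for a finite set $\mathcal S\subset E$, then the numbers $\partial_\alpha f$ span a vector space of dimension at most $|\mathcal S|$ over $E$.*

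PROOF. Each $\partial_\alpha$ vanishes on $\overline{K(P,Z,\mathbf u)}$, which contains $F$. It therefore maps $F(V)$, and hence $E$, into itself. For a tuple $\lambda$ over $E$, let $\partial_\lambda=\sum_\alpha\lambda_\alpha\partial_\alpha$. The map $\lambda\mapsto(\partial_\lambda s)_{s\in\mathcal S}$ is $E$-linear with values in $E^{|\mathcal S|}$, so its kernel has codimension at most $|\mathcal S|$.

For $\lambda$ in this kernel, $\partial_\lambda$ vanishes on $K(P,Z,\mathbf u,\mathcal S)$. In characteristic zero it then vanishes on every element algebraic over that field, including $f$. Thus $\lambda\mapsto\partial_\lambda f$ has rank at most $|\mathcal S|$. $\square$

The second lemma shows that a fast algorithm leaves most deficits small.

**Lemma 2.** *Consider a scenario with $h\le N/200$ that can have any number of rounds. Suppose that each test has an event, called success, of probability at least $1/3$. Suppose also that every successful test with $\delta\le g/16$ makes at least $t$ probes. Then*
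$$T\ \ge\ \min\left\{\frac{Ng}{400M},\ \frac{ht}{12M}\right\}.$$

PROOF. Assume $T\le Ng/(400M)$, and use at least $T_0/(MT)$ rounds. Some round then has expected cost at most $2MT$. For each test in that round,
$$\mathbb E|\mathcal R|\le 2MT+hg\le Ng/100.$$
Moreover,
$$\sum_{i=1}^N\operatorname{trdeg}_F Z_i\ \ge\ \operatorname{trdeg}_F Z\ \ge\ Ng-|\mathcal R|.$$
The index of the test is independent of $\mathcal R$, so $\mathbb E\,\delta\le g/100$. By Markov's inequality, $\delta>g/16$ with probability at most $0.16<1/6$. Each test therefore makes at least $t$ probes with probability at least $1/6$. This gives $2MT\ge ht/6$. $\square$

## 4. The Cost of a Column Replacement

### 4.1. Standard Version

Let $A$ be nonsingular of order $n$, and let $\hat A$ be $A$ with column $j$ replaced by $\mathbf a$. The *basis update problem* has two requests.

- $\operatorname{Replace}(j,\mathbf a)$ sets $A\leftarrow\hat A$, which is promised to be nonsingular.
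- $\operatorname{Query}(j,\mathbf a)$ leaves $A$ unchanged. In the *decision version* it reports whether $\hat A$ is singular. In the *numerical version* it returns $\det\hat A$, which is promised to be nonzero.

**Theorem 1.** *Under Assumptions 1 and 2, both versions of the basis update problem have amortized cost $\Omega(n^{3/2})$. Both can be solved deterministically with $O(n^{3/2})$ amortized probes.*

PROOF. *The instance.* Let $m=\lfloor n/3\rfloor$ and $k=\lfloor\sqrt m\rfloor$. For an $m\times m$ matrix $Z$ with rows $\mathbf z_i^T$ and an $m\times k$ matrix $V$, set
$$A=\begin{bmatrix}I_m&-Z&0\\0&I_m&-V\\0&0&I_k\end{bmatrix},\qquad A^{-1}=\begin{bmatrix}I_m&Z&ZV\\0&I_m&V\\0&0&I_k\end{bmatrix}.\tag{3}$$
Pad $A$ to order $n$ with an identity block. By Cramer's rule, replacing column $i\le m$ by $\mathbf a=(s\mathbf e_i,\mathbf 0,-\mathbf u)$ gives
$$\det\hat A=s-\mathbf z_i^TV\mathbf u.\tag{4}$$

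The groups of the dictionary are the rows of $Z$, and initially $V=0$. A round loads a fresh $V$ by $k$ replacements and then performs $k$ tests, each a single query of the form (4). Hence $N=g=m$, $h=k$, and $M=2k$.

Let $f=\mathbf z_i^TV\mathbf u$. We use $s=0$ in the numerical version and $s=f$ in the decision version. Call a test successful if $f$ is algebraic over $H=\mathbb Q(\mathbf u,\mathcal C,\mathcal D)$.

*Success has probability at least $1/3$.* In the numerical version, every correct test is successful.

In the decision version, consider an execution that answers "singular" although $f$ is transcendental over $H$. Keep the coins, the memory, and $\mathbf u$ fixed, and vary $s$. The values of $s$ that lead to the same finite sequence of steps form a set that is semialgebraic over $H$. It contains $f$, and $f$ cannot be a boundary point. Hence the algorithm also answers "singular" for $s=f+2^{-r}$ whenever $r$ is large.

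For each fixed $r$ that answer is wrong, so it has probability at most $1/3$. By Fatou's lemma, the executions just described have probability at most $1/3$. The answer at $s=f$ is "singular" with probability at least $2/3$, which leaves probability at least $1/3$ for success.

*A successful test is expensive.* By (1), Lemma 1 applies to $f$ with $\mathcal S=\mathcal D$. The partial derivatives of $f$ are the products $z_{i,a}u_b$. By (2), at least $(m-\delta)k$ of them are linearly independent over $E$. Therefore
$$|\mathcal D|\ \ge\ (m-\delta)k.\tag{5}$$
Lemma 2 with $t=15mk/16$ gives
$$T\ge\min\{m^2/(800k),\ mk/26\}=\Omega(n^{3/2}).$$

*The upper bound.* We use a product form with periodic reinversion, as in van den Brand et al. (2019). Let $\mathbf y^T$ be row $j$ of $A^{-1}$, and put $\mathbf v=\mathbf a-A\mathbf e_j$ and $\theta=\mathbf y^T\mathbf a$. Then $\det\hat A=\theta\det A$ and, when $\theta\ne0$,
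$$\hat A^{-1}=A^{-1}\left(I-\mathbf v\mathbf y^T/\theta\right).$$
Store $A$, its determinant, an earlier inverse, and at most $\sqrt n$ such factors. Any row of the current inverse takes $O(n^{3/2})$ operations, and that row suffices for either request. After every $\lfloor\sqrt n\rfloor$ replacements, read $A$ and write its inverse, using $O(n^2)$ probes. $\square$

**Corollary 1.** *Under Assumptions 1 and 2, maintaining the determinant or the rank under column replacements has amortized cost $\Omega(n^{3/2})$. The same holds for column replacements with queries for a row of the inverse.*

PROOF. An algorithm for the determinant or rank answers a query by performing the replacement and then undoing its writes. This at most triples its probes. Row $j$ of the inverse answers a decision query by one inner product. $\square$

Under entry changes, the determinant of a nonsingular matrix can be maintained in $O(n^{1.407})$ operations (van den Brand et al. 2019). Column replacement is therefore harder than entry replacement by a polynomial factor in this model.

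### 4.2. Numerical Example

Take $m=2$, $k=1$, and
$$Z=\begin{bmatrix}2&1\\4&3\end{bmatrix},\qquad V=\begin{bmatrix}5\\7\end{bmatrix},\qquad ZV=\begin{bmatrix}17\\41\end{bmatrix}.$$
A query on column 1 has determinant $s-17u$, and one on column 2 has determinant $s-41u$.

Suppose that the algorithm reads only the first row of $Z$ while loading $V$. It can store $17$, so a query on column 1 needs one new value. It cannot know that $4V_1+3V_2$ is the combination needed for column 2. When the entries are algebraically independent, (5) shows that no encoding avoids reading two new values for that query.

### 4.3. Arbitrary Word Operations

The bound does not depend on restricting the operations to algebraic ones. In the *cell-probe model*, memory consists of cells of fixed bit-length. An algorithm may compute anything from the current request, the cells it has probed during that request, and a free random string. Nothing else persists between requests.

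**Theorem 2.** *Fix a constant $c\ge3$. Over a finite field with $q\ge n^n$ elements, consider cell-probe algorithms with at most $n^c$ cells of at most $c\log_2q$ bits. If such an algorithm solves the decision version under Assumption 2, its amortized cost is $\Omega(n^{3/2})$. The bound is attained when a cell can hold a field element.*

PROOF. The upper bound is the algorithm of Theorem 1. For the lower bound, let $\varepsilon=1/100$ and suppose that $T\le\eta n^{3/2}$, where $\eta>0$ is sufficiently small in terms of $c$. Use the rounds of Theorem 1, with $Z$ and all $V,i,\mathbf u,s$ independent and uniform.

Some round has expected cost at most $4kT$, and some test in it has expected cost at most $4T$. Fix that test. With probability at least $0.98$, the round makes at most $400kT$ probes before it and the test makes at most $400T$.

*A protocol.* Alice holds $Z$ and the pair $(\mathbf u,s)$ of this test, and Bob holds the matrix $V$ of this round. The index $i$, the coins, and all other random choices are public. Alice thus knows the memory at the start of the round.

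In stage one, Bob simulates the round up to the test and asks Alice for each old cell he needs. In stage two, Alice simulates the test. She sends each address, and Bob returns the content or says that he has not written that cell. Alice then announces the answer. The players abort if either probe limit is exceeded, and they pad their messages to fixed lengths.

Measure information in units of $\log_2q$ bits. Addresses have $O(\log n)$ bits, and $\log q\ge n\log n$. For small $\eta$ it follows that:

- Alice's stage-one messages $M_1$ have total length at most $\varepsilon m^2$;
- her stage-two messages $M_2$ have total length at most $\varepsilon k$;
- Bob's messages have total length at most $\varepsilon mk$.

Let $\Pr_0$ denote the uniform distribution, and let $\Pr_1$ denote the one in which this test has $s=\mathbf z_i^TV\mathbf u$. The protocol answers "nonsingular" with probability at least $2/3-0.02-1/q$ under $\Pr_0$, and at most $1/3$ under $\Pr_1$. We show that these two statements conflict. All probabilities below are implicitly conditioned on the public data and then averaged.

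*Typical transcripts.* Work under $\Pr_0$. The inputs with a given transcript $\tau$ form a product set $\mathcal A_\tau\times\mathcal B_\tau$. Each input of Alice admits at most $q^{\varepsilon mk}$ transcripts. Hence $\mathcal B_\tau$ has density at least $q^{-2\varepsilon mk}$ with probability $1-o(1)$. Call such a transcript *wide*.

The transcript is determined by $V,M_1,M_2$. The pair $(V,M_1)$ is independent of $(i,\mathbf u)$, and the rows of $Z$ are independent. Writing $\mathbf z=\mathbf z_i$, we obtain the mutual information bounds
$$I(\mathbf u;\tau)\le\varepsilon k,\qquad I(\mathbf z;\mathbf u,\tau)\le\tfrac1m I(Z;\mathbf u,V,M_1)+\varepsilon k\le2\varepsilon m.$$
Call the pair $(\mathbf z,\mathbf u)$ *light* for $\tau$ if
$$\Pr\nolimits_0[\mathbf u\mid\tau]\le q^{-3k/4}\quad\text{and}\quad\Pr\nolimits_0[\mathbf z\mid\mathbf u,\tau]\le q^{-m/2}.$$
If $X$ is uniform on $q^a$ points, then $\log_q(q^a\Pr[X\mid Y])$ has mean $I(X;Y)$, and its negative part has mean at most $1$. Markov's inequality therefore shows that the pair is light with probability at least $1-8\varepsilon-o(1)$.

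*A character sum.* Fix a wide $\tau$ and a nontrivial additive character $\chi$. Define
$$\varphi(V)=\mathbb E_{\mathcal A_\tau}\left[\mathbf 1_{\rm light}\,\chi(\mathbf z^TV\mathbf u-s)\right].$$
Expand $|\varphi|^{2m}$ and average over all $V$. The result is at most the probability that $2m$ independent samples $(\mathbf z^{(r)},\mathbf u^{(r)})$ from $\mathcal A_\tau$ are all light and satisfy
$$\sum_{r\le m}\mathbf z^{(r)}\mathbf u^{(r)T}=\sum_{r>m}\mathbf z^{(r)}\mathbf u^{(r)T}.$$

If the vectors $\mathbf u^{(r)}$ have rank at least $k/2$, the equation determines $\lceil k/2\rceil$ of the vectors $\mathbf z^{(r)}$ from the remaining data. This case contributes at most $q^{-mk/4}$.

Otherwise, at least $m$ of the $\mathbf u^{(r)}$ lie in the span of their predecessors, and that span has at most $q^{k/2}$ elements. A sample is light and lies in a given such span with probability at most $q^{-k/4}$. This case contributes at most $4^mq^{-mk/4}$.

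Hölder's inequality now gives
$$\left|\mathbb E_{V\in\mathcal B_\tau}\varphi(V)\right|\le\left(q^{2\varepsilon mk}\cdot2\cdot4^mq^{-mk/4}\right)^{1/(2m)}\le q^{-2}.$$

*Conclusion.* The density of $\Pr_1$ with respect to $\Pr_0$ is $\sum_\chi\chi(\mathbf z^TV\mathbf u-s)$, summed over all $q$ characters. For wide $\tau$ we deduce that
$$\Pr\nolimits_1[\tau]\ \ge\ \Pr\nolimits_0[\tau\text{ and light}]-\Pr\nolimits_0[\tau]/q.$$
Sum over the wide transcripts that answer "nonsingular". That answer has $\Pr_1$-probability at least $2/3-0.02-0.08-o(1)>1/3$, a contradiction. $\square$

## 5. Single-Entry Updates

This section returns to the algebraic model. Section 5.1 treats band matrices, Section 5.2 treats the REF pivots, and Section 5.3 restricts the inputs to integers.

### 5.1. Band Matrices

**Theorem 3.** *Let $w$ be sufficiently large and $n\ge w^4$. A symmetric matrix of order $n$, with $a_{i,j}=0$ for $|i-j|>w$, undergoes changes of one entry in the band and its mirror image. It remains positive definite throughout. Under Assumptions 1 and 2, reporting the determinant after each change has amortized cost $\Omega(w^2)$. It can be done in $O(w^2\log n)$ arithmetic operations per change.*

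PROOF. Let $g=w-1$ and $N=\lfloor(n-g)/w\rfloor$. Let $A$ be the matrix of the quadratic form
$$\mathbf x_0^TV\mathbf x_0+\sum_{i=1}^N\left(\|\mathbf x_i-\mathbf x_{i-1}\|^2+(\xi_i-\mathbf z_i^T\mathbf x_i)^2\right),$$
padded by an identity block. Here $V$ is symmetric of order $g$, and the vectors $\mathbf z_i\in\mathbb R^g$ form the dictionary. In the variable order $\mathbf x_0,\mathbf x_1,\xi_1,\mathbf x_2,\xi_2,\dots$, the half-bandwidth is at most $w$.

Passing to the variables $\mathbf x_0$, $\mathbf x_i-\mathbf x_{i-1}$, and $\xi_i-\mathbf z_i^T\mathbf x_i$ is a unit triangular substitution that turns $A$ into $\operatorname{diag}(V,I)$. Hence $\det A=\det V$, and the diagonal entry of $A^{-1}$ at $\xi_i$ is $1+i\|\mathbf z_i\|^2+\mathbf z_i^TV^{-1}\mathbf z_i$.

Let $P$ hold the initial value of $V$. A round loads a fresh $V$ by $h=g(g+1)/2$ changes. Choose all diagonal values of $V$, over all rounds, larger than $g$ times every off-diagonal magnitude. All intermediate matrices are then positive definite.

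The round performs $h$ tests. Each raises the diagonal entry at $\xi_i$ from $1$ to $2$ and restores it, so $M=3h$. The first answer of a test should be
$$\det V\cdot\left(2+i\|\mathbf z_i\|^2+f\right),\qquad f=\mathbf z_i^TV^{-1}\mathbf z_i.$$
Call the test successful if this answer is correct. Lemma 1 then applies to $f$ with $\mathcal S=\mathcal D\cup\{\det V\}$.

The partial derivatives of $f$ are nonzero multiples of the pairwise products of the entries of $V^{-1}\mathbf z_i$. Since $V$ is invertible over $E$, they span the same space as the pairwise products of the entries of $\mathbf z_i$. By (2),
$$|\mathcal D|+1\ge\binom{g-\delta+1}{2}.$$
We have $Ng\ge n/2\ge w^4/2$ and $h\le N/200$. Lemma 2 with $t=\Omega(w^2)$ gives $T=\Omega(w^2)$.

For the upper bound, view $A$ as block tridiagonal with blocks of order $w$, and order the blocks by recursive bisection. Each column of the Cholesky factor has at most $3w$ nonzeros, and the elimination tree has height $O(w\log n)$. A symmetric entry change is a rank-one update followed by a rank-one downdate, both supported on at most two indices within the band. Each affects only the columns on one path of the tree, at a cost proportional to their nonzeros (Davis and Hager 1999). The determinant is adjusted using the changed pivots. $\square$

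### 5.2. Pivots of the REF Factorization

The $\ell$th pivot $\rho^{(\ell)}$ of the REF LU factorization is the $\ell$th leading principal minor of $A$ (see Escobedo 2022). An entry change brings in only one number, so Lemma 1 cannot give a superlinear bound here. The next proof shows that the old and new values read by a test must together carry much information about the fixed tuple $P$.

**Theorem 4.** *Let a matrix of order $n$ undergo single-entry changes, with all leading principal minors remaining nonzero. Under Assumptions 1 and 2, the amortized cost is $\Omega(n^{7/6})$ if a query returns one specified pivot. It is $\Omega(n^{4/3})$ if a query returns all pivots.*

PROOF. Let $m=\lfloor n/7\rfloor$. Put $j=\lfloor\sqrt m\rfloor$ in the first case and $j=1$ in the second. Set
$$b=\lfloor(m/j)^{1/3}\rfloor,\qquad k=b^2j,\qquad d=\lfloor m/k\rfloor,\qquad N=\lfloor m/j\rfloor.$$
The tuple $P$ consists of $j\times k$ matrices $P_{\alpha,\gamma}$, called *slabs*, for $\alpha\in[d]$ and $\gamma\in[b^2]$. It has $dk^2$ entries. The dictionary consists of $k\times j$ matrices $X_{\alpha,i}$, with groups $Z_i=(X_{1,i},\dots,X_{d,i})$. Thus $g=dkj$. Write $X_\alpha=[X_{\alpha,1}\cdots X_{\alpha,N}]$ and $X_0=0$.

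*The instance.* Let $A=I-W$, where $W$ is the weighted adjacency matrix of a directed graph. Its first vertices are a root and four layers $J,S,S',O$ of sizes $Nj,k,k,j$. Arcs go from the root to $J$ with weights $\mathbf y$, from $S$ to $S'$ with weight matrix $\operatorname{diag}(\mathbf v)$, and from $O$ to the root with weights $\mathbf u$. These weights are initially zero.

For $\alpha=1,\dots,d$ in turn, append the following layers.

- First append $k$ vertices, entered from $J$ with weight matrix $X_\alpha-X_{\alpha-1}$ and leading to $S$ with weight matrix $I_k$.
- Then, for each $\gamma$, append $j$ vertices leading to $O$ with weight matrix $I_j$. They are entered from $S'$ with weight matrix $P_{\alpha,\gamma}$ minus the lexicographically preceding slab, if there is one.

There are at most $7m$ vertices, and we pad with isolated ones. Every cycle passes through the root. A leading principal minor therefore equals $1$ minus the total weight of the cycles on its vertices. It is an integer polynomial in the parameters with constant term $1$, so it is nonzero. At the end of the layer of $P_{\alpha,\gamma}$ the differences telescope, and the pivot is
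$$1-\mathbf u^TP_{\alpha,\gamma}\operatorname{diag}(\mathbf v)X_\alpha\mathbf y.\tag{6}$$

A round loads a fresh $V=\mathbf v$ by $k$ changes. A test writes a fresh $\mathbf u$, and writes a fresh $\mathbf u'$ into the $i$th block of $j$ entries of $\mathbf y$. It queries the $dk/j$ pivots (6) and resets $\mathbf y$ to zero. In both cases a test has $\nu=\Theta(j)$ requests. Use $h=\lceil k/\nu\rceil$ tests per round, so that $M\le3k$ and $h=O(b^2)=o(N)$.

Call a slab *correct* if its pivot is answered correctly. Call the test successful if at least half of the slabs are correct. By Markov's inequality, success has probability at least $1/3$. Fix a successful test with $\delta\le g/16$.

*What the test determines.* For a correct slab, let $H=P_{\alpha,\gamma}\operatorname{diag}(\mathbf v)X_{\alpha,i}$. Then $\mathbf u^TH\mathbf u'$ is algebraic over $K(\mathcal C,\mathcal D,\mathbf u,\mathbf u')$. Any derivation $\partial$ of $K(\mathcal C,\mathcal D,H)$ over $K(\mathcal C,\mathcal D)$ extends by zero to the independent numbers $\mathbf u,\mathbf u'$. It satisfies $\mathbf u^T(\partial H)\mathbf u'=0$, so $\partial H=0$. Hence
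$$P_{\alpha,\gamma}\operatorname{diag}(\mathbf v)X_{\alpha,i}\ \text{ is algebraic over }K(\mathcal C,\mathcal D).\tag{7}$$

*Independent copies.* Let $x=(Z_i,\mathcal C)$ and $x'=(\mathbf v,\mathcal D)$. By (1), they generate algebraically disjoint extensions of $\overline F$. Over an algebraically closed field, such extensions are linearly disjoint, and tensor products of domains are domains (Lang 2002, Chapter VIII).

In the fraction field of $\overline F[x]^{\otimes b}\otimes\overline F[x']^{\otimes b}$ we thus obtain $b$ independent copies of each tuple. Any copy of $x$, paired with any copy of $x'$, satisfies the same polynomial relations over $\overline F$ as $(x,x')$. Since $\overline F$ contains $K$ and $P$, statement (7) holds for all $b^2$ pairs, with the same $P$.

Let $K'$ be the field generated over $K$ by all the copies. Then
$$\operatorname{trdeg}_K K'\le b\,(|\mathcal C|+|\mathcal D|+g+k).\tag{8}$$
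Let $B_\alpha$ be the $k\times bj$ matrix formed by the copies of $X_{\alpha,i}$, and let
$$\Gamma_\alpha=\left[\operatorname{diag}(\mathbf v^{(1)})B_\alpha\ \cdots\ \operatorname{diag}(\mathbf v^{(b)})B_\alpha\right].$$
This is a $k\times k$ matrix over $K'$. For every correct slab, $P_{\alpha,\gamma}\Gamma_\alpha$ is algebraic over $K'$.

*The matrices $\Gamma_\alpha$ have large rank.* Cut each $B_\alpha$ into $b$ square blocks of order $bj$. The copies of $\mathbf v$ are algebraically independent over the entries of $B_\alpha$, so specializing them cannot increase the rank. Set $\mathbf v^{(r)}$ to the indicator vector of the $r$th block of rows. This shows that the corank of $\Gamma_\alpha$ is at most the sum of the coranks of its blocks.

A square matrix of order $s$ and corank $\kappa$ has transcendence degree at most $s^2-\kappa^2$. The $bg$ entries of all the $B_\alpha$ have transcendence degree $b(g-\delta)$ over $\overline F$. The squared coranks of the $db$ blocks therefore sum to at most $b\delta$. By the Cauchy–Schwarz inequality,
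$$\sum_\alpha\operatorname{corank}\Gamma_\alpha\le\sqrt{db\cdot bg/16}=dk/4.$$

*Conclusion.* Each row of a correct slab $P_{\alpha,\gamma}$ has transcendence degree at most $\operatorname{corank}\Gamma_\alpha$ over $K'$. There are $k$ rows for each $\alpha$, and the incorrect slabs have at most $dk^2/2$ entries. Thus $\operatorname{trdeg}_{K'}P\le3dk^2/4$. Since $\operatorname{trdeg}_KP=dk^2$, it follows that
$$\operatorname{trdeg}_KK'\ge dk^2/4=gb^2/4.$$
By (8) and $k\le g$, the test makes at least $t=gb/4-2g=\Omega(mjb)$ probes. Lemma 2 gives
$$T=\Omega\left(\min\{m^2/k,\ t/\nu\}\right)=\Omega(mb).$$
This is $\Omega(n^{7/6})$ in the first case and $\Omega(n^{4/3})$ in the second. $\square$

### 5.3. Integer Inputs

REF algorithms need only be correct on integers. The bounds for numerical answers apply to such algorithms as well.

**Corollary 2.** *The lower bounds for the numerical version of Theorem 1, and for Theorems 3 and 4, hold for deterministic algorithms under Assumption 1 whose guarantees apply only to integer inputs. This requires that their number of steps, including preprocessing, be bounded by a function of $n$ and the number of requests.*

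PROOF. Fix the number of rounds used in Lemma 2. There are finitely many choices of test indices. Consider the real parameter values for which, under every such choice, the promises hold and the algorithm answers correctly within its step and cost bounds. This set is semialgebraic.

It contains every integer point that satisfies the promises. These include all integer points off a hypersurface for Theorems 1 and 4, and all integer points of a nonempty open cone for Theorem 3. The set is therefore Zariski dense, and so it has nonempty interior. It follows that it contains a point with algebraically independent coordinates. The proofs apply at that point, where every test is successful. $\square$

## 6. Conclusion and Future Work

This paper shows that an exact column replacement costs $\Theta(n^{3/2})$ memory accesses in the algebraic model, and in the cell-probe model over large fields. No advance in matrix multiplication and no new representation can lower that exponent in these models. The same approach shows that sparse Cholesky updates are nearly optimal for long band matrices, and that the REF pivots have superlinear cost even when every request involves a single number.

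Several limitations remain. The matching upper bound counts probes, and closing the gap in arithmetic operations by the same algorithm would need faster rectangular matrix multiplication. The entering columns must be new to the algorithm, as in column generation. The results do not cover 0/1 matrices or small fields, and Corollary 2 excludes unit-cost rounding and greatest common divisors of long integers. The exponents in Theorem 4 are not claimed to be tight. A superlinear bound for the dense determinant under single-entry changes remains open.
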